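# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE FOR STRUCTURED BFGS UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local superlinear convergence theorem of Petra, Chiang, and Anitescu for their two structured Broyden–Fletcher–Goldfarb–Shanno (BFGS) updates. As in that theorem, steps have unit length, the Hessian is positive definite at the minimizer, and both the Hessian and its known part are Lipschitz continuous at that point. The proof consists of one trace inequality, one smoothness argument, and one induction. It uses no bounded deterioration theorem, no preliminary linear convergence result, and no Dennis–Moré characterization. It also shows that the initial matrix need not be close to the Hessian. Any symmetric positive definite matrix will do, provided the initial point lies in a neighborhood of the minimizer that depends on that matrix.

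**Key words.** structured quasi-Newton, BFGS, superlinear convergence, potential function

**AMS subject classifications.** 90C53, 90C30

## 1. Introduction and motivation.

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=k(x)+u(x), \tag{1}$$

in which gradients and the Hessian $K=\nabla^2k$ can be evaluated, while $U=\nabla^2u$ cannot. Petra, Chiang, and Anitescu [10] proposed two structured BFGS updates, $B^M$ and $B^P$, for this setting. Their main theorem [10, Theorem 14] concerns a minimizer $x_*$ at which $B_*=\nabla^2f(x_*)$ is positive definite and at which $\nabla^2f$ and $K$ are Lipschitz continuous. It states that if $x_0$ is near $x_*$ and $B_0$ is near $B_*$, then the unit steps $s_i=x_{i+1}-x_i$ satisfy

$$\lim_{i\to\infty}\frac{\|(B_i-B_*)s_i\|}{\|s_i\|}=0. \tag{2}$$

By the Dennis–Moré characterization [4], the iterates then converge q-superlinearly.

The proof in [10] follows Broyden, Dennis, and Moré [1], Griewank and Toint [6], and Dennis, Martínez, and Tapia [3]. It has four stages: a bounded deterioration estimate, a linear convergence theorem, a second estimate summed along the linearly convergent iterates, and an appeal to [4]. The shorter arguments that we know for unstructured BFGS also establish convergence before they establish its speed.

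- Kelley [9, Chapter 4] and Jin and Mokhtari [8] use the Frobenius norm and prove linear convergence first.
- Byrd and Nocedal [2] obtain (2) for any positive definite $B_0$ from a trace-determinant potential. They assume summable secant errors, which must come from a separate argument.
- Rodomanov and Nesterov [13, 14] use log-determinant potentials and a $B_0$ that dominates the Hessian. Their analysis includes separate eigenvalue bounds and a linear convergence estimate.

The purpose of this paper is to replace these stages by a single one. Let $\rho_i=\|x_{i+1}-x_*\|/\|x_i-x_*\|$. We show that near $x_*$ each step lowers a nonnegative matrix potential by a multiple of $\rho_i^2$, up to an error $O(\|x_i-x_*\|)$. While the accumulated error is at most 1, the sum $\sum\rho_i^2$ stays below a constant $T$. The inequality of arithmetic and geometric means then gives

$$\|x_j-x_*\|\le (T/j)^{j/2}\|x_0-x_*\|.$$

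This bound is summable, so the accumulated error does stay below 1 when $x_0$ is close enough to $x_*$. One induction thus yields convergence, the limit (2), and the superlinear rate. No individual step has to be a contraction, which is why $B_0$ need not be near $B_*$.

Several ingredients are borrowed. Our potential, the trace of the scaled matrix plus the trace of its inverse, goes back to Ritter [11] as far as we know. Comparison with an update that uses the exact curvature $B_*s$ occurs in [3, 6, 10], and the formula for the inverse of that update is classical [1, 9]. Turning a telescoped potential into a rate by an inequality of means is the device of [8, 13, 14], which are the closest earlier works. Arbitrary initial matrices are treated in [7, 12] for unstructured BFGS with a linesearch on strongly convex functions. Our contribution is to let the superlinear estimate control its own error terms, and to handle all the structure in $B^M$ and $B^P$ by one smoothness argument instead of estimates on rank-two matrices.

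Section 2 recalls the updates. Sections 3.1–3.3 contain the proof, which relies on no result from the quasi-Newton literature. Section 3.4 relates unit steps to the linesearch of [10].

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\|M\|_*=\|B_*^{-1/2}MB_*^{-1/2}\|_F$. We abbreviate "symmetric positive definite" to p.d. Within a single step we omit the index $i$ and write $+$ for $i+1$.

## 2. The structured secant updates.

For a symmetric matrix $A$ and vectors $s,z$, define

$$\operatorname{BFGS}(A,s,z)=A-\frac{Ass^TA}{s^TAs}+\frac{zz^T}{z^Ts}.$$

This expression does not change when $s$ and $z$ are multiplied by the same nonzero number. Given $x$, a p.d. matrix $B$, and any $\alpha\in[0,1)$, one step of the method is

$$
\begin{aligned}
s&=-B^{-1}\nabla f(x),\qquad x_+=x+s,\\
z&=K(x_+)s+\frac{\nabla u(x_+)-\nabla u(x+\alpha s)}{1-\alpha},\\
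B_+&=\operatorname{BFGS}(\bar B,s,z),
\end{aligned}\tag{3}
$$

where

$$\bar B=B\quad\text{for }B^M,\qquad\qquad \bar B=B+K(x_+)-K(x)\quad\text{for }B^P.$$

With $\alpha=0$ these are formulas (16) and (17) of [10].¹ Multiplying $s$ and $z$ by $1-\alpha$ shows that (3) also covers the modified update $B^M$ of [10, (27)], whose second secant endpoint is $x+\alpha s$. Both $\alpha$ and the choice of update may vary from step to step.

We call a step *well defined* if $s^T\bar Bs>0$, $z^Ts>0$, and $B_+$ is p.d. The iteration stops if it reaches $x_*$. In that case sums run over the steps taken, and statements about limits are void.

¹ The last denominator in the definition of $\mathbb B(s,y,M)$ in [10] is printed as $y^Ty$. The formulas preceding it show that $y^Ts$ is meant.

## 3. Local superlinear convergence.

Our hypotheses are Assumptions 3–5 of [10], in the following form.

ASSUMPTION 1. *The point $x_*$ is a local minimizer of* (1)*, and $B_*=\nabla^2f(x_*)$ is p.d.*

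ASSUMPTION 2. *The functions $f$ and $k$ are twice differentiable near $x_*$, and there are constants $L$ and $L_\kappa$ such that, for all $x$ near $x_*$,*

$$\|\nabla^2f(x)-B_*\|\le L\|x-x_*\|,\qquad \|K(x)-K(x_*)\|\le L_\kappa\|x-x_*\|.$$

By subtraction, $U$ satisfies a bound of the same kind. The two quantities that we want to drive to zero are

$$\theta=\frac{\|(B-B_*)s\|}{\|s\|},\qquad \rho=\frac{\|x_+-x_*\|}{\|x-x_*\|}.$$

For a p.d. matrix $B$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $B_*^{-1/2}BB_*^{-1/2}$, and define the potential

$$\Psi(B)=\operatorname{tr}(B_*^{-1}B)+\operatorname{tr}(B^{-1}B_*)-2n=\sum_{l=1}^n\Big(\lambda_l+\frac1{\lambda_l}-2\Big). \tag{4}$$

Each term of the sum is nonnegative. Therefore $\Psi\ge0$, and

$$\Psi(B)\le R\quad\Longrightarrow\quad \frac1{R+2}\le\lambda_l\le R+2\quad\text{for all }l. \tag{5}$$

The change of variables $x\mapsto B_*^{1/2}(x-x_*)$ multiplies steps by $B_*^{1/2}$, multiplies gradients and $z$ by $B_*^{-1/2}$, and sends each matrix $M$ in (3) to $B_*^{-1/2}MB_*^{-1/2}$. It preserves the iteration (3), the assumptions, and the value of $\Psi$. It changes $\theta$, $\rho$, and $\|x-x_*\|$ by factors bounded above and below in terms of $B_*$ alone. It is therefore enough to work in the normalization

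$$x_*=0,\qquad B_*=I, \tag{6}$$

where $\Psi(B)=\operatorname{tr}B+\operatorname{tr}B^{-1}-2n$. The two lemmas below are stated under (6).

### 3.1. The update with exact curvature.

LEMMA 3. *Let $B$ be p.d. and $\|v\|=1$. Then $B'=\operatorname{BFGS}(B,v,v)$ is p.d., and*

$$\Psi(B)-\Psi(B')\ge\frac{\|(B-I)v\|^2}{v^TBv}.$$

*Proof.* Put $H=B^{-1}$, $a=v^TBv$, $\Pi=I-vv^T$, and $D=B-Bvv^TB/a$, so that $B'=D+vv^T$. We have $v^TD=0$, and hence $\Pi H\Pi D=\Pi HD=\Pi(I-vv^TB/a)=\Pi$. It follows that

$$(\Pi H\Pi+vv^T)B'=\Pi+vv^T=I.$$

Thus $B'$ is the inverse of the p.d. matrix $\Pi H\Pi+vv^T$. Taking traces,

$$\operatorname{tr}B'=\operatorname{tr}B-\frac{\|Bv\|^2}{a}+1,\qquad \operatorname{tr}(B')^{-1}=\operatorname{tr}H-v^THv+1.$$

The Cauchy–Schwarz inequality gives $v^THv\ge1/a$, so

$$\Psi(B)-\Psi(B')=\frac{\|Bv\|^2}{a}+v^THv-2\ \ge\ \frac{\|Bv\|^2-2a+1}{a}=\frac{\|Bv-v\|^2}{a}.\qquad∎$$

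### 3.2. One structured step.

LEMMA 4. *Let Assumptions* 1 *and* 2 *hold, and let $\Lambda\ge1$. There are $\eta,\Gamma>0$ with the following property. If $0<\|x\|\le\eta$ and $B$ is symmetric with eigenvalues in $[1/\Lambda,\Lambda]$, then the step* (3) *is well defined and*

$$\Psi(B_+)+\frac{\theta^2+\rho^2}{5\Lambda}\le\Psi(B)+\Gamma\|x\|. \tag{7}$$

*Proof.* We take $\|x\|$ small. All $O(\cdot)$ terms are uniform in $B$, in $\alpha$, and in the choice of update. For $h=f$ or $h=u$, Assumption 2 and the mean value inequality give

$$\nabla h(p)-\nabla h(q)=\nabla^2h(0)(p-q)+O\big(\max\{\|p\|,\|q\|\}\,\|p-q\|\big). \tag{8}$$

In particular, $g=\nabla f(x)=x+O(\|x\|^2)$. Hence $s=-B^{-1}g$ is nonzero, and $s$, $x_+$, and $x+\alpha s$ are all $O(\|x\|)$. Put $v=s/\|s\|$ and $w=z/\|s\|$, so that $B_+=\operatorname{BFGS}(\bar B,v,w)$. We apply (8) to $u$ with $p-q=(1-\alpha)s$, and we use $K(x),K(x_+)=K(0)+O(\|x\|)$ and $K(0)+U(0)=I$. This gives

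$$w=v+O(\|x\|),\qquad \bar B=B+O(\|x\|). \tag{9}$$

Let $\Omega$ be the set of triples $(A,p,q)$, with $A$ symmetric, for which $p^TAp>0$, $q^Tp>0$, and $\operatorname{BFGS}(A,p,q)$ is p.d. This set is open. On it $\Psi\circ\operatorname{BFGS}$ is a rational function without poles, and so is smooth. The triples $(B,v,v)$, with $B$ as in the statement and $\|v\|=1$, form a compact set, which lies in $\Omega$ by Lemma 3. All points within some fixed distance of this compact set therefore lie in $\Omega$, and the gradient of $\Psi\circ\operatorname{BFGS}$ is bounded on them.

By (9), the segment from $(B,v,v)$ to $(\bar B,v,w)$ has length $O(\|x\|)$. Thus the step is well defined, and $\Psi(B_+)=\Psi(\operatorname{BFGS}(B,v,v))+O(\|x\|)$. Lemma 3 now gives

$$\Psi(B_+)+d\le\Psi(B)+O(\|x\|),\qquad d:=\frac{\|(B-I)s\|^2}{s^TBs}. \tag{10}$$

It remains to compare $\theta$ and $\rho$ with $d$. Since $s^TBs\le\Lambda\|s\|^2$, we have $\theta^2\le\Lambda d$. Since $Bs=-g$, we have

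$$x_+=(I-B)s+(x-g),\qquad s^TBs=g^TB^{-1}g\le2\Lambda\|x\|^2.$$

Therefore

$$\|x_+\|^2\le2d\,s^TBs+2\|x-g\|^2\le4\Lambda d\,\|x\|^2+O(\|x\|^4).$$

Altogether $\theta^2+\rho^2\le5\Lambda d+O(\|x\|^2)$, and (7) follows from (10). ∎

### 3.3. Convergence of the iteration.

THEOREM 5. *Let Assumptions* 1 *and* 2 *hold, and let $R\ge0$. There are $\epsilon,C>0$, depending only on $k$, $u$, $x_*$, and $R$, with the following property. If $B_0$ is p.d., $\Psi(B_0)\le R$, and $\|x_0-x_*\|\le\epsilon$, then every step of* (3) *is well defined, and for every $j$,*

$$\Psi(B_j)+\sum_{i<j}(\theta_i^2+\rho_i^2)\le C\big(\Psi(B_0)+\|x_0-x_*\|\big). \tag{11}$$

*In particular, $\{B_i\}$ and $\{B_i^{-1}\}$ are bounded, the limit* (2) *holds, and $x_i\to x_*$ q-superlinearly.*

*Proof.* We may assume (6). Take $\eta$ and $\Gamma$ from Lemma 4 with $\Lambda=R+3$, and set

$$T=5\Lambda(R+1),\qquad S=1+\sum_{l\ge1}(T/l)^{l/2}<\infty,\qquad \epsilon=\frac{\min\{\eta,1/\Gamma\}}{S}.$$

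We show by induction on $j$ that $B_j$ is p.d. and

$$\Psi(B_j)\le R+1,\qquad \sum_{i\le j}\|x_i\|\le S\|x_0\|. \tag{12}$$

This is clear for $j=0$. Suppose that it holds for all indices below $j$ and that the iteration has not stopped. By (5) and the bound $S\|x_0\|\le\eta$, Lemma 4 applies to steps $0,\dots,j-1$. These steps are therefore well defined, and summing (7) gives

$$\Psi(B_j)+\frac1{5\Lambda}\sum_{i<j}(\theta_i^2+\rho_i^2)\le\Psi(B_0)+\Gamma S\|x_0\|\le R+1. \tag{13}$$

This proves the first part of (12) and shows that $\sum_{i<j}\rho_i^2\le T$. For $1\le l\le j$, the inequality of arithmetic and geometric means yields

$$\frac{\|x_l\|}{\|x_0\|}=\prod_{i<l}\rho_i\le\Big(\frac1l\sum_{i<l}\rho_i^2\Big)^{l/2}\le\Big(\frac Tl\Big)^{l/2}.$$

Summing over $l$ proves the second part of (12) and completes the induction.

Inequality (13) gives (11) with $C=5\Lambda\max\{1,\Gamma S\}$. The matrices and their inverses are bounded by (5). Finally, (11) forces $\theta_i\to0$, which is (2), and $\rho_i\to0$, which is q-superlinear convergence. ∎

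The theorem of [10] is the special case in which the right-hand side of (11) is small. We state it together with the linear convergence that [10, Theorem 12] supplies for these updates.

COROLLARY 6 (see [10, Theorem 14]). *Let Assumptions* 1 *and* 2 *hold. For each $r\in(0,1)$ there are $\epsilon(r),\delta(r)>0$ with the following property. If $\|x_0-x_*\|\le\epsilon(r)$ and $B_0$ is symmetric with $\|B_0-B_*\|_*\le\delta(r)$, then for both $B^M$ and $B^P$,*

(i) *every step is well defined, and $\{B_i\}$ and $\{B_i^{-1}\}$ are bounded;*

(ii) *$\|x_{i+1}-x_*\|\le r\|x_i-x_*\|$ for all $i\ge0$;*

(iii) *the limit* (2) *holds, and $x_i\to x_*$ q-superlinearly.*

*Proof.* Take $\epsilon$ and $C$ from Theorem 5 with $R=1$. Choose $\delta(r)\le1/2$ and $\epsilon(r)\le\epsilon$ so that $C(2\delta(r)^2+\epsilon(r))\le r^2$. The eigenvalues in (4) for $B_0$ satisfy $\sum_l(\lambda_l-1)^2\le\delta(r)^2$, so they are at least $1/2$. Hence $B_0$ is p.d. and

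$$\Psi(B_0)=\sum_l\frac{(\lambda_l-1)^2}{\lambda_l}\le2\delta(r)^2\le1.$$

Theorem 5 gives (i) and (iii), and (11) gives $\rho_i^2\le r^2$ for every $i$. ∎

Nothing is lost by our particular choice of $\epsilon(r)$ and $\delta(r)$. Consider any run of (3) that converges to $x_*$ with p.d. matrices $B_i$ such that $\{B_i\}$ and $\{B_i^{-1}\}$ are bounded. Then $R=\sup_i\Psi(B_i)$ is finite, so Theorem 5 applies from some index on, and (iii) holds for that run.

### 3.4. Unit steps and the linesearch.

The algorithm of [10] tries the unit step first. For completeness we check that this step is accepted, by the standard argument (compare [5, Theorem 6.4]).

PROPOSITION 7. *Let $0<c_1<1/2$ and $c_1<c_2<1$. If $r$ and $\epsilon(r)$ in Corollary* 6 *are small enough, then every step satisfies the strong Wolfe conditions*

$$f(x_+)\le f(x)+c_1\nabla f(x)^Ts,\qquad |\nabla f(x_+)^Ts|\le c_2|\nabla f(x)^Ts|.$$

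*Proof.* The conditions are invariant under the change of variables, so assume (6). By Corollary 6(ii), $\omega=\rho+\|x\|$ can be made as small as we wish, uniformly over all steps. We have $s=-x+O(\omega\|x\|)$, and (8) gives $\nabla f(p)=p+O(\|p\|^2)$ and $f(p)=f(0)+\frac12\|p\|^2+O(\|p\|^3)$. Consequently,

$$
\begin{aligned}
\nabla f(x)^Ts&=-(1+O(\omega))\|x\|^2,\\
f(x_+)-f(x)&=-\big(\tfrac12+O(\omega)\big)\|x\|^2,\\
\nabla f(x_+)^Ts&=O(\omega)\|x\|^2.
\end{aligned}
$$

Both conditions follow when $\omega$ is small. ∎

Because the steps are well defined, the additional curvature test $z^Ts>0$ used for $B^M$ in [10] is passed, and $B^P$ needs no regularization. Under the hypotheses of Proposition 7, the linesearch algorithm therefore coincides with (3).

## 4. Conclusion and further developments.

Under Assumptions 1 and 2, the local convergence theory of both structured updates follows from the one-step inequality (7). Summing it gives the theorem of [10], shows that the ratios in (2) are square summable, and removes the requirement that $B_0$ be close to $B_*$. The objective and its splitting enter only through the estimate $\nabla f(x)=x+O(\|x\|^2)$ and through (9). The same proof therefore applies to any other choice of $z$ and of symmetric $\bar B$ that satisfies (9) uniformly.

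The result is local, and the radius $\epsilon$ depends on a bound for $\Psi(B_0)$. Our constants come from compactness and are not explicit. Bounds for the structured updates with explicit dependence on the dimension and the condition number, like those of [8, 13] for unstructured BFGS, would require a quantitative version of Lemma 4.
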